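# Exact Nonconvex Support Vector Classification in Smoothed Near-Linear Time for Fixed Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** Extended ν-SVC leads to a nonconvex problem that is usually solved only locally. We study its global solution for a fixed number $n$ of attributes. Suppose that $m$ arbitrary examples in the unit ball are perturbed by independent Gaussian noise of known standard deviation $\sigma\le1$. We give an algorithm that, with high probability, finds an exact global minimizer, and whose expected number of real arithmetic operations is $m\,\sigma^{-(n-1)}\,\mathrm{polylog}(m/\sigma)$. The same holds for the median hyperplane problem. We also prove two lower bounds for $n\ge3$ under the randomized Strong Exponential Time Hypothesis. Without perturbation, time $O(m^{n-1-\epsilon})$ does not suffice. With perturbation, an algorithm that is nearly linear in $m$ cannot bring the exponent of $1/\sigma$ below $n-3$.

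**Key words.** support vector machines, conditional value-at-risk, global optimization, smoothed analysis, median hyperplane

## 1 Introduction

Perez-Cruz et al. [11] introduced Extended ν-SVC to enlarge the admissible range of the parameter ν. Gotoh and Takeda [3] reached the same classifier by minimizing the conditional value-at-risk (CVaR) of the margin distribution. In the enlarged range, training is a nonconvex problem.

Takeda [15] proved that a successive linear programming method for it terminates, and that its output is a local minimizer under uniqueness and nondegeneracy assumptions. She set global optimization aside because of its cost, although her experiments show that the test error depends on which local minimizer is reached. Takeda and Sugiyama [16] later gave a global cutting plane method, without a polynomial bound. The datasets of [15] have few attributes and many examples, so we ask how the cost of an exact global solution grows with the sample size $m$ when the dimension $n$ is fixed.

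The exact methods with a polynomial bound that we know of enumerate candidates. Extended ν-SVC has $O(m^{n+1})$ basic solutions. For the closely related *median hyperplane* problem, which minimizes the sum of the Euclidean distances from $m$ points to a hyperplane, the classical bound is $O(m^n)$ [5, 9]. It can be reduced by enumerating only halving hyperplanes, of which there are $O(m^{4/3})$ in the plane [2]. However, every point set in general position has $\Omega(m^{n-1})$ halving hyperplanes, so randomness in the data does not make this approach nearly linear for $n\ge3$. Enumeration is also used for other nonconvex losses [10], and norm maximization over polytopes is W[1]-hard with respect to the dimension [8].

We work in the smoothed model of Spielman and Teng [14] and prove the following for both problems, with $n$ fixed.

- After a Gaussian perturbation of size $\sigma$, an exact global minimizer can be found with high probability in $m\,\sigma^{-(n-1)}\mathrm{polylog}(m/\sigma)$ expected operations (Theorem 1).
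- Under the randomized Strong Exponential Time Hypothesis (SETH) and for $n\ge3$, the worst case needs time $m^{n-1-o(1)}$. Moreover, a smoothed bound $O(m^p\sigma^{-q})$ with $p\ge1$ requires $2p+q\ge n-1$ (Theorem 2).

Theorem 1 assumes no uniqueness, curvature or separation for the underlying data. The expected objective may even be constant on the sphere, so that the noise alone decides the minimizer.

The algorithm replaces the objective by polynomials on small boxes, an idea familiar from fast multipole methods [4]. Its analysis rests on an isolation property in the spirit of Beier and Vöcking [1]. Kelner and Nikolova [7] gave an earlier smoothed analysis of low-rank quasi-concave minimization. The new step here is to obtain isolation at every scale, by a local change of measure that moves examples slightly toward a candidate hyperplane. The lower bounds combine the splitting of Boolean variables into blocks [17] with a representation of trigonometric polynomials by hinge functions.

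## 2 Nonconvex Problem and Perturbation Model

Let $(x_i,y_i)\in\mathbb R^n\times\{\pm1\}$, $i\in M=\{1,\dots,m\}$, be the training data, with $n\ge2$ and class sizes $m_+$ and $m_-$. For $0<\nu\le 2\min\{m_+,m_-\}/m$, Extended ν-SVC is

$$
\min_{\|w\|=1,\;b,\;\alpha}\quad \alpha+\frac1{\nu m}\sum_{i\in M}\big[-y_i(\langle w,x_i\rangle+b)-\alpha\big]^+ . \tag{1}
$$

This is the CVaR problem of [3, 15] with $\beta=1-\nu$.

We treat a slightly more general form. Split $M$ into $G\in\{1,2\}$ groups $M_g$, and let $g(i)$ be the group of $i$. Given $a_i\in\mathbb R^n$, $0<k_g\le|M_g|$ and $\gamma\in\{0,\frac12\}$, we minimize

$$
H(w,t)=\sum_{g}k_gt_g-\gamma\sum_{i\in M}\langle a_i,w\rangle+\sum_{i\in M}\big[\langle a_i,w\rangle-t_{g(i)}\big]^+ \tag{2}
$$

over $\|w\|=1$ and $t\in\mathbb R^G$. There are two cases of interest.

- Take the two classes as groups, with $a_i=-y_ix_i$, $t_\pm=\alpha\pm b$, $k_\pm=\nu m/2$ and $\gamma=0$. Then $H$ is $\nu m$ times the objective of (1).
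- Take $G=1$, $k_1=m/2$ and $\gamma=\frac12$. Then $H=\frac12\sum_i|\langle a_i,w\rangle-t|$, which is the median hyperplane problem.

Put $h(w)=\min_tH(w,t)$. The minimum is attained at $t(w)$, where $t_g(w)$ is the $\lceil k_g\rceil$-th largest of the numbers $\langle a_i,w\rangle$, $i\in M_g$. If each of these numbers changes by at most $\delta$, then so does $t_g(w)$. Both $H$ and $h$ are positively homogeneous.

In the *perturbation model*,

$$
a_i=\bar a_i+\sigma\xi_i,\qquad \|\bar a_i\|\le1,\qquad 0<\sigma\le1,
$$

where the $\xi_i$ are independent standard Gaussian vectors. The centers $\bar a_i$, the groups and the $k_g$ are arbitrary but fixed. The algorithm receives the $a_i$ and $\sigma$, but not the centers. We count real arithmetic operations, comparisons and square roots at unit cost.

In Sections 2 and 3, all implicit constants, including exponents written $O(1)$, depend only on $n$. Put

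$$
d=n-1,\qquad L=L_0+\lceil\log_2(m/\sigma)\rceil,
$$

where $L_0$ is a sufficiently large constant. An event is *negligible* if its probability is $e^{-\Omega(L^2)}$. A union of $e^{O(L)}$ negligible events is negligible.

We divide all data by $L$ and keep the notation $a_i,\sigma$ for the scaled quantities. This changes our bounds only by a factor $L^{O(1)}$. Outside a negligible event, we then have $\|a_i\|\le1$ for all $i$.

## 3 Branch-and-Bound Algorithm for Perturbed Data

Put $\rho=\sigma/L^2$ and $r_0=\rho/(4n)$. Choose a set $\mathcal W$ of unit vectors with two properties: every unit vector is within $r_0/2$ of $\mathcal W$, and every ball of radius $R\ge r_0$ contains $O((R/r_0)^d)$ points of $\mathcal W$. A normalized grid on the surface of a cube will do.

For $w_0\in\mathcal W$, let the columns of $U$ be an orthonormal basis of $w_0^\perp$, and put $w(u)=w_0+Uu$. The *patch* of $w_0$ consists of the vectors $w(u)/\|w(u)\|$ with $\|u\|_\infty\le r_0$. The patches cover the sphere.

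Divide $\mathcal W$ into $O(1)$ parts of diameter at most $1/4$, and call the union of the patches of a part a *region*. We minimize $h$ over each region separately. Fix a region $S$, and let $h^*=\min_Sh$. For any $w_0$ in its part, each point of $S$ has the form $w(u)/\|w(u)\|$ with $\|u\|\le1$.

A *frame* is a pair $(w_0,t^0)$ with $t^0\in r_0\mathbb Z^G\cap[-2,2]^G$. For each $w_0$, the algorithm *uses* a frame whose $t^0$ is nearest to $t(w_0)$. In any frame, write $\theta=(u,\tau)\in\mathbb R^d\times\mathbb R^G$ and

$$
s_i=\langle a_i,w_0\rangle-t^0_{g(i)},\qquad z_i=U^\top a_i,\qquad \ell_i(\theta)=\langle z_i,u\rangle-\tau_{g(i)},
$$

$$
F(\theta)=H(w(u),t^0+\tau),\qquad f(\theta)=\frac{F(\theta)}{\sqrt{1+\|u\|^2}},\qquad \tau(u)=t(w(u))-t^0 .
$$

The argument of the $i$th hinge in $F$ is $s_i+\ell_i(\theta)$. Put

$$
Q=[-r_0,r_0]^d\times[-nr_0,nr_0]^G,\qquad I=\{i:|s_i|\le\rho\},\qquad N=|I|.
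$$

If $\|z_i\|\le1$, then $|\ell_i(\theta)|\le n\|\theta\|_\infty$ everywhere, and $|\ell_i|\le\rho/2$ on $Q$. Hence the hinges with $i\notin I$ are affine on $Q$.

A *cell* $C$ is a dyadic subcube of $[-r_0,r_0]^d$, with center $v$ and half side length $r=2^{-j}r_0$. Let $h(C)$ be the minimum of $h$ over the corresponding part of the patch. In a used frame, the box

$$
\widehat C=C\times\prod_g\big[\tau_g(v)-\sqrt d\,r,\ \tau_g(v)+\sqrt d\,r\big]
$$

lies in $Q$ and contains $(u,\tau(u))$ for every $u\in C$. Thus $h(C)=\min_{\widehat C}f$.

Put $K=Nr/\rho$, and call $C$ *small* if $K<L^2$. To *evaluate* a cell means to compute an estimate $\hat h(C)$ and a tolerance $\varepsilon(C)$ as follows.

**Small cells.** We compute $\hat h(C)=h(C)$ and a minimizer exactly, and set $\varepsilon(C)=0$. If $K'$ hinge hyperplanes meet $\widehat C$, this takes $O(m)+(K')^{O(1)}$ operations.

Indeed, the other terms sum to an affine function, and the $K'$ hyperplanes cut $\widehat C$ into polynomially many polytopes on which $F$ is affine. If $F\ge0$ on such a polytope, then $f$ is quasi-concave there and has a minimizer at a vertex. Otherwise, by homogeneity, we minimize $\|w\|^2$ subject to $H=-1$ over the cone spanned by the corresponding points $(w,t)$. This is a convex quadratic program in fixed dimension, which can be solved by enumerating active sets.

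**Other cells.** Set

$$
\varepsilon(C)=L^2r\sqrt K .
$$

Choose $q=O(L)$ with $2^q\ge m^2$ and $q+1$ a power of two, so that the Chebyshev nodes can be computed by square roots. Let $p$ be the interpolant of $F$ on the tensor grid of $q+1$ Chebyshev nodes per coordinate of $\widehat C$. Compute $\hat h(C)$ within $\varepsilon(C)$ of $\min_{\widehat C}p/\sqrt{1+\|u\|^2}$.

The solvability of $s$ polynomial inequalities of degree $D$ in $k$ real variables can be decided in $(sD)^{O(k)}$ operations [12]. Using one extra variable for the square root, $O(L)$ such tests give $\hat h(C)$ by bisection. The evaluation therefore takes $mL^{O(1)}$ operations.

**Algorithm** *(Global Extended ν-SVC Algorithm, for one region)*

**Step 0.** If some $\|a_i\|>1$, give up. Otherwise, evaluate the cell $[-r_0,r_0]^d$ in each used frame. Put those that are not small on the active list.

**Step 1.** If the list is empty, return the best point found in a small cell, or give up if there is none. Otherwise, remove from the list a cell $C$ with the largest $\varepsilon(C)$.

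**Step 2.** Let $\bar h$ be the minimum of $\hat h(C')+2\varepsilon(C')$ over all cells $C'$ evaluated so far. If $\hat h(C)-2\varepsilon(C)>\bar h$, discard $C$ and go to Step 1.

**Step 3.** Split $C$ into its $2^d$ children and evaluate them. Add those that are not small to the list, and go to Step 1.

The final output is the best of the points returned for the regions.

**Theorem 1.** *Fix $n\ge2$. In the perturbation model, the algorithm returns an exact global minimizer of (2) with probability $1-e^{-\Omega(L^2)}$. Its expected number of operations is*

$$
O\!\left(m\,\sigma^{-(n-1)}L^{O(1)}\right).
$$

*In particular, this holds for Extended ν-SVC with any admissible ν, and for the median hyperplane problem.*

We prove two properties of the algorithm:

- its estimates are accurate (Proposition 1), and
- few cells are optimal to within their tolerance (Proposition 2).

Both proofs fix a frame in advance, whether or not it is used. The variables $s_i$ are independent Gaussians with variance $\sigma^2$ and means $\mu_i$, and they are independent of the $z_i$. Let $\mathcal F$ consist of all $z_i$, the set $I$, and the $s_i$ with $i\notin I$. Given $\mathcal F$, the $s_i$ with $i\in I$ are independent Gaussians truncated to $[-\rho,\rho]$.

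Call the frame *regular* if the following conditions hold. They depend only on $\mathcal F$.

1. $\|z_i\|\le1$ for all $i$.
2. $|\mu_i|\le\sigma L$ for all $i\in I$.
3. If $|I\cap M_g|\ge L^2$, then for every $(u,y)\in\mathbb R^d\times\mathbb R$, at least half of the $i\in I\cap M_g$ satisfy $|\langle z_i,u\rangle-y|\ge\sigma\|(u,y)\|/32$.

**Lemma 1.** *Outside a negligible event, all frames are regular. In a regular frame, the conditional density $p_i$ of $s_i$, $i\in I$, satisfies*

$$
\frac1{4\rho}\le p_i\le\frac1\rho,\qquad |(\ln p_i)'|\le\frac1\rho\qquad\text{on }[-\rho,\rho]. \tag{3}
$$

*It extends analytically to the complex disc of radius $\rho$, where $|p_i|\le1/\rho$.*

*Proof.* There are $e^{O(L)}$ frames, so it suffices to consider one. Conditions 1 and 2 follow from Gaussian tail bounds.

For Condition 3, condition on $I$ and take a unit vector $(u,y)$. If $\|u\|<1/4$, then Condition 1 gives $|\langle z_i,u\rangle-y|\ge1/2$ for all $i$. Otherwise $\langle z_i,u\rangle$ has standard deviation at least $\sigma/4$, so

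$$
\Pr\big(|\langle z_i,u\rangle-y|\le\sigma/16\big)\le1/4 .
$$

By Hoeffding's inequality, this event occurs for more than half of the indices with probability at most $e^{-L^2/8}$. A union bound over a $\sigma/64$-net of the unit sphere, together with Condition 1, proves Condition 3.

Finally,

$$
p_i(s)=p_i(0)\exp\big(s\mu_i/\sigma^2-s^2/(2\sigma^2)\big).
$$

For complex $|s|\le\rho$, the exponent has modulus at most $2/L$, and its derivative has modulus at most $2/(L\rho)$. The remaining claims follow. ∎

**Proposition 1.** *Outside a negligible event, every evaluated cell satisfies $|\hat h(C)-h(C)|\le2\varepsilon(C)$. Moreover, the box of every evaluated small cell meets $O(L^2)$ hinge hyperplanes.*

*Proof.* Fix a regular frame and condition on $\mathcal F$. If its initial cell is small, then $N<4nL^2$ and there is nothing to prove. Otherwise, all evaluated cells have $K\ge L^2/2$, and hence $r\ge\rho/N$.

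Every box $\widehat C$ lies in a box

$$
Q'=Q\cap\{\theta:\|\theta-\theta_0\|_\infty\le2nr\},\qquad \theta_0\in Q\cap r\mathbb Z^{d+G}.
$$

There are $e^{O(L)}$ choices of $r$ and $\theta_0$, so we may fix one.

The $i$th hinge hyperplane can meet $Q'$ only if $i\in I$ and $|s_i+\ell_i(\theta_0)|\le2n^2r$. By (3), this has probability $O(r/\rho)$. The expected number of such indices is $O(K)$, so a Chernoff bound proves the statement about small cells.

Now suppose that $K\ge L^2$. For $i\in I$, let $X_i(\theta)$ be the $i$th hinge minus its affine approximation at $\theta_0$:

$$
X_i(\theta)=[s_i+\ell_i(\theta)]^+-[s_i+\ell_i(\theta_0)]^+-\mathbf 1_{\{s_i+\ell_i(\theta_0)>0\}}\,\ell_i(\theta-\theta_0).
$$

On $Q'$ we have $0\le X_i\le2n^2r$, and $X_i$ is nonzero with probability $O(r/\rho)$. Bernstein's inequality gives, outside a negligible event,

$$
\Big|\sum_{i\in I}\big(X_i(\theta)-\mathbb EX_i(\theta)\big)\Big|=O(rL\sqrt K). \tag{4}
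$$

Apply this on a net of mesh $r/m$. Since each $X_i$ is $O(1)$-Lipschitz, (4) then holds simultaneously for all $\theta\in Q'$.

Put $\varphi_i(y)=\mathbb E[s_i+y]^+$. Then $\mathbb EX_i(\theta)$ equals $\varphi_i(\ell_i(\theta))$ plus an affine function, and $\varphi_i''(y)=p_i(-y)$ for $|y|<\rho$. By Lemma 1 and Cauchy's estimate, the Taylor polynomial of degree $q$ approximates $\varphi_i$ within $\rho2^{-q}$ for $|y|\le\rho/2$. These errors sum to at most $N\rho/m^2\le r$.

Consequently, $F$ is within $O(rL\sqrt K)$ of a polynomial of degree at most $q$, uniformly on $Q'$. Interpolation at $q+1$ Chebyshev nodes has operator norm at most $1+\frac2\pi\ln(q+1)$ [13]. Its tensor product has norm $O((\log L)^{n+1})$ and reproduces this polynomial. Therefore

$$
\sup_{\widehat C}|F-p|=O\big((\log L)^{n+1}rL\sqrt K\big)\le\varepsilon(C).
$$

Dividing by $\sqrt{1+\|u\|^2}$ does not increase the error, and bisection adds at most $\varepsilon(C)$. ∎

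**Proposition 2.** *The expected number of cells in used frames that are not small and satisfy*

$$
h(C)\le h^*+8\varepsilon(C) \tag{5}
$$

*is $O(\sigma^{-d}L^{O(1)})$.*

*Proof.* A cell that is not small has $r\ge\rho/m$. Thus there are $O(L)$ relevant values of $r$, and we fix one. Put $R=L^3r$. If $R>r_0$, there are only $O(L^{3d}|\mathcal W|)$ cells of this size, which is within the claimed bound. Assume that $R\le r_0$.

A *label* $\pi$ consists of a frame, a cell $C$ of this size with center $v$, a group $g$, and a number $y\in r\mathbb Z\cap[-nr_0,nr_0]$. There are $J=e^{O(L)}$ labels. Let $A_\pi$ be the event that

- the frame is used and regular;
- $C$ is not small and satisfies (5);
- $|I\cap M_g|\ge N/2$ and $|\tau_g(v)-y|\le r$.

If all frames are regular, each cell to be counted gives at least one event $A_\pi$. It therefore suffices to bound $\sum_\pi\Pr(A_\pi)$.

Let $B_\pi$ be the event that

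- $\|t(w_0)-t^0\|_\infty\le2r_0$ and $|\tau_g(v)-y|\le2R$;
- every minimizer of $h$ on $S$ is within $32R/\sigma$ of $w(v)/\|w(v)\|$.

For any data, only $O((R/(\sigma r))^d)$ cell centers are that close to a given minimizer. Each admits $O(1)$ choices of $t^0$ and $g$, and $O(R/r)$ choices of $y$. Hence

$$
\sum_\pi\Pr(B_\pi)=O(\sigma^{-d}L^{3n}). \tag{6}
$$

We compare $A_\pi$ with $B_\pi$ by moving the data. Fix $\pi$ and condition on $\mathcal F$. We may assume that the frame is regular, $C$ is not small and $|I\cap M_g|\ge N/2$, since otherwise $A_\pi$ is impossible. Put

$$
\widetilde K=NR/\rho=L^3K,\qquad \kappa=\frac1{L\sqrt{\widetilde K}},\qquad V=\kappa R\widetilde K=L^{3/2}\varepsilon(C).
$$

For $i\in I\cap M_g$, define

$$
e_i=s_i+\langle z_i,v\rangle-y,\qquad \delta_i=\kappa\big[\min\{|e_i|,\,2R-|e_i|\}\big]^+ .
$$

Let $T$ replace $s_i$ by $s_i-\operatorname{sign}(e_i)\delta_i$ for these indices, and leave everything else unchanged. The interval $|e_i|\le2R$ lies inside $|s_i|\le\rho$, so $T$ preserves $\mathcal F$.

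*(a) The map $T$ changes probabilities little.* In each affected coordinate, $T$ is a piecewise linear bijection. Its slopes are $1\pm\kappa$ on $|e_i|\le2R$, and it is the identity elsewhere.

Let $\Lambda_i$ be the ratio of the density of the moved variable to $p_i$. By (3), $\Lambda_i=1+O(\kappa)$, and $\Lambda_i=1$ outside a set of probability at most $4R/\rho$. Since $\mathbb E\Lambda_i=1$ and $L\kappa$ is small,

$$
\mathbb E\prod_i\Lambda_i^L\le\big(1+O(L^2\kappa^2R/\rho)\big)^N\le\exp\big(O(L^2\kappa^2\widetilde K)\big)=O(1).
$$

Hölder's inequality gives

$$
\Pr(T^{-1}B_\pi\mid\mathcal F)=O\big(\Pr(B_\pi\mid\mathcal F)^{1-1/L}\big). \tag{7}
$$

*(b) Many moved hinges change sign away from $v$.* Outside an event of negligible conditional probability, the following hold.

(i) At most $8\widetilde K$ indices $i\in I\cap M_g$ have $|e_i|\le2R$.

(ii) For every $\theta=(u,\tau)$ with $\|u-v\|\ge32R/\sigma$, at least $\widetilde K/64$ indices $i\in I\cap M_g$ satisfy

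$$
R/2\le|e_i|\le R,\qquad e_i\,(s_i+\ell_i(\theta))\le0 .
$$

Statement (i) follows from (3) and a Chernoff bound, because the expected count is at most $4\widetilde K$.

For (ii), write $s_i+\ell_i(\theta)=e_i+Y_i$, where

$$
Y_i=\langle z_i,u-v\rangle-(\tau_g-y)
$$

is determined by $\mathcal F$ and $\theta$. By Condition 3, at least $N/4$ indices have $|Y_i|\ge R$. Independently for each of them, $e_i$ lies in $-\operatorname{sign}(Y_i)\,[R/2,R]$ with probability at least $R/(8\rho)$, and such an index satisfies (ii).

The expected number of successes is at least $\widetilde K/32$. So fewer than $\widetilde K/64$ occur with probability $e^{-\Omega(\widetilde K)}$. This argument depends on $\theta$ only through the positions of the $Y_i$ relative to $\pm R$. There are $O(m^n)$ such patterns, and $\widetilde K\ge L^5$, so a union bound proves (ii).

*(c) Under (i) and (ii), $T$ maps $A_\pi$ into $B_\pi$.* Let $F',f'$ denote the functions for the moved data. Writing $x=s_i+\ell_i(\theta)$, define

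$$
P_i(\theta)=
\begin{cases}
[x-\delta_i]^+-[x]^++\delta_i,& e_i>0,\\
[x+\delta_i]^+-[x]^+,& e_i\le0.
\end{cases}
$$

Substitution in (2) gives, for every $\theta$,

$$
F'(\theta)=F(\theta)+c_0+P(\theta),\qquad P=\sum_iP_i,\qquad c_0=-(1-\gamma)\sum_{e_i>0}\delta_i-\gamma\sum_{e_i<0}\delta_i .
$$

By (i), $-8V\le c_0\le0$. Each $P_i$ lies in $[0,\delta_i]$. It equals $\delta_i$ if $e_ix\le0$, and it vanishes if $\operatorname{sign}(e_i)x\ge\delta_i$.

Consider any $\theta=(u,\tau)$ that represents a direction in $S$ and has $\|u-v\|\ge32R/\sigma$. By (ii), $P(\theta)\ge V/128$. Since $f(\theta)\ge h^*$, $\|u\|\le1$ and $c_0\le0$,

$$
f'(\theta)\ge h^*+c_0+V/256. \tag{8}
$$

On the other hand, (5) provides $u_1\in C$ such that $\theta_1=(u_1,\tau(u_1))$ satisfies $f(\theta_1)\le h^*+8\varepsilon(C)$. At this point, $|s_i+\ell_i(\theta_1)-e_i|\le2nr$ for $i\in I\cap M_g$. Hence $P_i(\theta_1)$ can be nonzero only if $|e_i|\le4nr$, and then $P_i(\theta_1)\le4n\kappa r$.

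By (i), $P(\theta_1)\le32nV/L^3$. Using $\|u_1\|^2\le dr_0^2$, we obtain

$$
f'(\theta_1)\le h^*+c_0+V\big(8L^{-3/2}+8dr_0^2+32nL^{-3}\big).
$$

For large $L_0$, this is smaller than the right side of (8). Thus every minimizer for the moved data has $\|u-v\|<32R/\sigma$. Normalizing $w(u)$ does not increase distances. Also, $T$ changes $t(w_0)$ and $\tau(v)$ by at most $\kappa R\le R\le r_0$ in each coordinate. All conditions of $B_\pi$ follow.

We now combine (a)–(c) and average over $\mathcal F$. Jensen's inequality gives

$$
\Pr(A_\pi)\le O\big(\Pr(B_\pi)^{1-1/L}\big)+e^{-\Omega(L^2)} .
$$

Finally,

$$
\sum_\pi\Pr(B_\pi)^{1-1/L}\le J^{1/L}\Big(\sum_\pi\Pr(B_\pi)\Big)^{1-1/L},
$$

and $J^{1/L}=O(1)$. Together with (6), this proves the proposition. ∎

*Proof of Theorem 1.* Suppose that all $\|a_i\|\le1$ and that the conclusions of Proposition 1 hold. Then $\bar h\ge h^*$ at all times, so a cell containing a minimizer on $S$ is never discarded. That minimizer eventually lies in a small cell, which is solved exactly. This proves correctness.

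Suppose that a cell $C$ is split. At that moment, a minimizer lies in $C$, in another active cell, or in an evaluated small cell. Call this cell $C^*$. By Step 1, $\varepsilon(C^*)\le\varepsilon(C)$, and hence $\bar h\le h^*+4\varepsilon(C)$. Since $C$ was not discarded,

$$
h(C)\le\hat h(C)+2\varepsilon(C)\le\bar h+4\varepsilon(C)\le h^*+8\varepsilon(C).
$$

Thus Proposition 2 bounds the expected number of splits. There are also $|\mathcal W|=O(\sigma^{-d}L^{2d})$ initial cells. Each evaluation costs $mL^{O(1)}$ operations, and the list is maintained with a heap.

On every input the algorithm takes at most $e^{O(L)}$ operations. The excluded negligible events therefore add only $O(1)$ to the expectation. ∎

## 4 Lower Bounds

We use the randomized form of SETH [6]: for every $\epsilon>0$, there is a clause width for which satisfiability on $N$ variables has no bounded-error algorithm running in time $2^{(1-\epsilon)N}$. In this section, time is measured on a word RAM, and perturbed data are read to polylogarithmically many binary digits. Apart from $d=n-1$ and the notation of (2), the symbols are independent of Section 3.

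**Theorem 2.** *Assume randomized SETH and fix $n\ge3$. Consider computing the optimal value, within additive error $m^{-3}$, of either Extended ν-SVC with $\nu=1/2$ or the median hyperplane problem.*

*(a) For no $\epsilon>0$ can this be done in time $O(m^{n-1-\epsilon})$ for all data in the unit ball with $O(\log m)$-bit rational coordinates.*

*(b) Let $p\ge1$, $q\ge0$ and $2p+q<n-1$. In the perturbation model, no algorithm does this with probability at least $2/3$ in expected time $O(m^p\sigma^{-q})$.*

*Proof.* Take a formula of constant clause width with $N$ variables and $S=N^{O(1)}$ clauses. We may assume that no clause repeats a variable. Fix a small constant $\delta>0$. Below, $\mathrm{poly}(N)$ may depend on $n$, $\delta$ and the clause width.

*Encoding by a trigonometric polynomial.* Let $B\in[N,2N)$ be a power of two, and put

$$
s=\log_2B-1,\qquad \ell=\lceil N/(ds)\rceil,\qquad X=B^\ell=2^{(1+o(1))N/d}.
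$$

Distribute the variables among the pairs $(b,j)$, $1\le b\le d$, $1\le j\le\ell$, with at most $s$ variables per pair. An assignment encodes each pair by an even digit $D_{bj}\in\{0,2,\dots,B-2\}$. It thereby defines $x\in[0,1)^d$ through $x_b=\sum_jD_{bj}B^{-j}$. For this point,

$$
B^{j-1}x_b\bmod1\in\big[D_{bj}/B,\ (D_{bj}+1)/B\big].
$$

The arcs belonging to different even digits are at least $1/B$ apart. Hence each variable has a $B$-Lipschitz periodic function, with values in $[0,1]$, that equals its truth value on every such arc. A Fejér mean of degree $\mathrm{poly}(N)$ approximates this function within $1/(4S)$ and still takes values in $[0,1]$.

Evaluate these Fejér means at $B^{j-1}x_b$, and regard the results as independent probabilities that the variables are true. Let $\Phi(x)$ be the expected number of violated clauses. Then:

- if the formula is unsatisfiable, $\Phi\ge1$ everywhere;
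- if it is satisfiable, $\Phi(x^*)\le1/4$ at some $x^*\in[0,1)^d$.

Expanding the products shows that $\Phi$ is a sum of $\mathrm{poly}(N)$ sinusoids. Their amplitudes are at most $\mathrm{poly}(N)$, and their frequencies are at most $X\,\mathrm{poly}(N)$.

*Representation by hinges.* Put $\eta=X^{-\delta}$ and $\lambda=X^{-2-\delta}$. On $[-2,2]^d$, consider

$$
T(x)=\frac{\sqrt{1+\eta^2\|x\|^2}-1}{\eta^2}+\lambda\Phi(x).
$$

By Taylor's formula, the first term is $\|x\|^2/2+\eta^2P(x)+O(X^{-3})$, where $P$ has constant degree and bounded coefficients. Powers of linear forms span all polynomials. Thus $\eta^2P+\lambda\Phi$ is a sum of $k=\mathrm{poly}(N)$ univariate functions of linear forms $\langle\zeta_j,x\rangle$ with $\|\zeta_j\|=1$. Their second derivatives are at most $X^{-\delta}\mathrm{poly}(N)$ in absolute value on $[-2\sqrt d,2\sqrt d]$.

Add $\langle\zeta_j,x\rangle^2/(8k)$ to each of these functions, and subtract the added terms from $\|x\|^2/2$. The remaining quadratic form has eigenvalues in $[3/8,1/2]$, and a Cholesky factorization writes it as a sum of $d$ squares. For large $N$, we obtain

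$$
T(x)=\sum_j\psi_j(\langle\zeta_j,x\rangle)+O(X^{-3}),\qquad 1/\mathrm{poly}(N)\le\psi_j''\le1,
$$

with $\mathrm{poly}(N)$ terms and unit vectors $\zeta_j$.

Interpolate each $\psi_j$ linearly on a grid of spacing $\Delta=X^{-1-\delta}$. The total error is $\Delta^2\mathrm{poly}(N)=o(\lambda)$. Hence, on the cube,

$$
T(x)=c+\langle\beta,x\rangle+\sum_{j,l}c_{jl}\,|\langle\zeta_j,x\rangle-b_{jl}|+o(\lambda),
$$

where $\Delta/\mathrm{poly}(N)\le c_{jl}\le\Delta$ and $|c|,\|\beta\|\le\mathrm{poly}(N)$.

Put $W=(\eta^{-2}-c)/(4d)$ with the sign of $c$ reversed, that is, $W=(\eta^{-2}+c)/(4d)$. Replace the affine part by the *walls*

$$
\sum_{b=1}^d\Big((W+\beta_b/2)\,|x_b+2|+(W-\beta_b/2)\,|x_b-2|\Big).
$$

On the cube, they sum to $4dW+\langle\beta,x\rangle=\eta^{-2}+c+\langle\beta,x\rangle$. We now have a positive combination of absolute values that equals $\eta^{-2}+T(x)+o(\lambda)$ there.

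For $w=(w_1,u)\in\mathbb R\times\mathbb R^d$, replace each term $c'|\langle\zeta,x\rangle-b'|$ of this combination by $\eta c'|\langle\zeta,u\rangle-\eta b'w_1|$. The result is a function

$$
g(w)=\sum_j\omega_j|\langle v_j,w\rangle|,\qquad 1\le\|v_j\|=1+o(1).
$$

Its weights are at least $X^{-1-2\delta}/\mathrm{poly}(N)$, and their sum is $\Theta(X^\delta)$. With $\Gamma=\eta^2\lambda=X^{-2-3\delta}$, it satisfies

$$
\frac{g(w)}{\|w\|}=1+\Gamma\big((1+o(1))\Phi(x)+o(1)\big)\qquad\text{for }w=(1,\eta x),\ x\in[-2,2]^d .
$$

If $u$ lies outside the scaled cube, let $u'$ be its projection onto that cube. The walls have slope $\Theta(1/\eta)$ outside the cube, whereas the other weights sum to $o(1)$. Therefore

$$
g(1,u)\ge g(1,u')+2\|u-u'\|,\qquad \|(1,u)\|\le\|(1,u')\|+\|u-u'\| .
$$

So the ratio at $(1,u)$ is at least the smaller of $2$ and the ratio at $(1,u')$. Evenness and continuity cover all other directions. For large $N$, we conclude that

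$$
\min_{\|w\|=1}g(w)\ \begin{cases}\le1+\Gamma/3&\text{if the formula is satisfiable},\\ \ge1+0.9\,\Gamma&\text{otherwise}.\end{cases} \tag{12}
$$

*The training data.* Choose $\omega_0\le\min_j\omega_j$. Replace $v_j$ by $\lceil\omega_j/\omega_0\rceil$ copies of

$$
\frac{\omega_j}{2\omega_0\lceil\omega_j/\omega_0\rceil}\,v_j .
$$

Put all these copies and their negatives into each of the $G$ groups, and take $k_g=|M_g|/2$. This corresponds to $\nu=1/2$ for $G=2$, and to the median hyperplane problem for $G=1$. By symmetry, $t=0$ is optimal for each $w$, and

$$
h(w)=\frac{G\,g(w)}{2\omega_0},\qquad m=\Theta(X^\delta/\omega_0).
$$

By (12), the optimal values of $H$ in the two cases are separated by a known interval of length at least $\Gamma/(4\omega_0)$. All coordinates can be computed to $O(N)$ bits in time $m\,\mathrm{poly}(N)$. Rounding them to accuracy $X^{-8}$ has an insignificant effect on this gap.

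For (a), take $\omega_0=X^{-1-3\delta}$. Then $m=\Theta(X^{1+4\delta})$, and the gap is at least $1/(4X)$. Even after division by $\nu m$, it is much larger than $m^{-3}$. An algorithm as in (a), where we may assume $\epsilon<1$, decides satisfiability in time

$$
X^{(1+4\delta)(d-\epsilon)+o(1)} .
$$

For small $\delta$, this is at most $2^{(1-\epsilon')N}$, with $\epsilon'>0$ independent of the clause width. This contradicts SETH.

For (b), take $\omega_0=X^{-2}$ and $\sigma=X^{-1-5\delta}$, and perturb the data. Now $m=\Theta(X^{2+\delta})$, and the unperturbed gap is at least $X^{-3\delta}/4$. We check that the gap survives.

For a fixed unit vector $w$ and fixed $t$, the value $H(w,t)$ is a $\sigma\sqrt m$-Lipschitz function of the standard Gaussian noise. Gaussian concentration and a net show that, with probability $1-o(1)$,

$$
|H(w,t)-\mathbb EH(w,t)|=O(\sigma\sqrt m\,N)=o(X^{-3\delta})
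$$

simultaneously for all unit $w$ and all $\|t\|_\infty\le2$. With probability $1-o(1)$, this range contains the optimal thresholds. By Jensen's inequality, $\mathbb EH$ is at least the unperturbed objective. This settles the unsatisfiable case.

In the satisfiable case, take $t=0$ and the unit vector $w$ in the direction $(1,\eta x^*)$. An example with $|\langle\bar a_i,w\rangle|>\sigma N$ increases the expectation by at most $\sigma e^{-\Omega(N^2)}$. Any other example increases it by at most $\sigma$.

Such an example must come from a breakpoint within distance $O(\sigma N/\eta)=o(\Delta)$ of $\langle\zeta_j,x^*\rangle$. There is at most one such breakpoint for each $j$, and no wall is that close. Each breakpoint accounts for $O(\eta\Delta/\omega_0)=O(X^{1-2\delta})$ examples. The total increase is therefore at most

$$
\mathrm{poly}(N)\,X^{1-2\delta}\sigma+o(X^{-3\delta})=o(X^{-3\delta}).
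$$

Thus an algorithm as in (b) decides satisfiability in expected time $X^{2p+q+O(\delta)}$, including the construction of the data. Truncating and repeating its runs gives a bounded-error algorithm. Since $2p+q<d$, a sufficiently small $\delta$ again contradicts SETH. ∎

## 5 Concluding Remarks

For a fixed number of attributes and Gaussian-perturbed data, nonconvex Extended ν-SVC can be solved globally and exactly, with high probability, in expected time nearly linear in the number of examples. Under randomized SETH, the perturbation is necessary for $n\ge3$. For algorithms that are nearly linear in $m$, the exponent $n-1$ of $1/\sigma$ is within two of the lower bound, which is stated for finite precision computation.

The result has limitations. The algorithm relies on probabilistic error bounds and gives no certificate of optimality. Its polylogarithmic factor grows quickly with $n$, and we make no claim about practical speed or about growing dimension. It remains open to close the gap of two in the smoothed exponent, and to determine the worst-case exponent of Extended ν-SVC beyond the lower bound $n-1$.

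## References

1. R. Beier and B. Vöcking, Typical properties of winners and losers in discrete optimization, *SIAM Journal on Computing* 35 (2006) 855–881.
2. T. K. Dey, Improved bounds for planar k-sets and related problems, *Discrete & Computational Geometry* 19 (1998) 373–382.
3. J. Gotoh and A. Takeda, A linear classification model based on conditional geometric score, *Pacific Journal of Optimization* 1 (2005) 277–296.
4. L. Greengard and V. Rokhlin, A fast algorithm for particle simulations, *Journal of Computational Physics* 73 (1987) 325–348.
5. M. E. Houle, H. Imai, K. Imai, J.-M. Robert and P. Yamamoto, Orthogonal weighted linear $L_1$ and $L_\infty$ approximation and applications, *Discrete Applied Mathematics* 43 (1993) 217–232.
6. R. Impagliazzo and R. Paturi, On the complexity of k-SAT, *Journal of Computer and System Sciences* 62 (2001) 367–375.
7. J. A. Kelner and E. Nikolova, On the hardness and smoothed complexity of quasi-concave minimization, *Proceedings of FOCS* (2007) 472–482.
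8. C. Knauer, S. König and D. Werner, Fixed parameter complexity and approximability of norm maximization, arXiv:1307.6414.
9. N. M. Korneenko and H. Martini, Hyperplane approximation and related topics, in *New Trends in Discrete and Computational Geometry*, Springer (1993) 135–161.
10. F. Lauer, On the exact minimization of saturated loss functions for robust regression and subspace estimation, arXiv:1806.05833.
11. F. Perez-Cruz, J. Weston, D. J. L. Hermann and B. Schölkopf, Extension of the ν-SVM range for classification, in *Advances in Learning Theory: Methods, Models and Applications*, IOS Press (2003) 179–196.
12. J. Renegar, On the computational complexity and geometry of the first-order theory of the reals, Part I, *Journal of Symbolic Computation* 13 (1992) 255–299.
13. T. J. Rivlin, *The Chebyshev Polynomials*, Wiley, 1974.
14. D. A. Spielman and S.-H. Teng, Smoothed analysis of algorithms: why the simplex algorithm usually takes polynomial time, *Journal of the ACM* 51 (2004) 385–463.
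15. A. Takeda, A modified algorithm for nonconvex support vector classification, Research Report B-443, Tokyo Institute of Technology, 2007.
16. A. Takeda and M. Sugiyama, ν-support vector machine as conditional value-at-risk minimization, *Proceedings of ICML* (2008) 1056–1063.
17. R. Williams, A new algorithm for optimal 2-constraint satisfaction and its implications, *Theoretical Computer Science* 348 (2005) 357–365.
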